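# Sharp Gain Conditions for State Consensus at Almost Every Frequency over Time-varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider homogeneous discrete-time multi-agent systems (MASs) whose agents are reachable and have all eigenvalues on the unit circle. The agents use memoryless relative state feedback with a decreasing gain $\mu(k)$. The time-varying digraph has bounded weights, but need not be balanced or have a dwell time. For each fixed graph sequence, two results hold for all agents whose eigenvalue ratios avoid a set of measure zero. First, if $\sum\mu(k)^2<\infty$, neutrally stable agents reach consensus if and only if single integrators do with the same graph and gain. No connectivity is assumed. Second, if the graph is uniformly connected and the gain decreases regularly with $\sum\mu(k)/k<\infty$, consensus holds even for neutrally unstable agents. Both conditions are sharp: when the series diverges, a single graph sequence destabilizes harmonic oscillators at every frequency in an interval. Sharp Hausdorff measure versions are also proved.

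**Index Terms:** Discrete-time multi-agent systems, state consensus, directed time-varying graph, resonance, vanishing gain

## I. Introduction

Consensus over time-varying graphs is well understood for single integrators [2]–[4], whose closed loop is a product of stochastic matrices. Much less is known for general linear agents. Directed graphs can be handled when the input matrix has full row rank [5], [6], or when the agents exchange the states of dynamic controllers [5]. For memoryless feedback with few inputs, results on jointly connected graphs rest largely on symmetry or balance. Undirected graphs with a dwell time are treated in [7] for neutrally stable agents, and recently in [8] for mildly unstable ones.

Zhang, Chen and Gu [1] remove the dwell time in discrete time by a small gain argument. They assume an inequality $\mathcal L+\mathcal L'\ge\bar\mu\mathcal L'\mathcal L$ on the Laplacian, which forces weight balance, and an observability condition that ties the graph to the agent. Some restriction is needed. Oscillators can fail to synchronize over a uniformly connected digraph [5], and a time-varying digraph combined with a time-varying positive semidefinite coupling can produce unbounded trajectories [9].

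In [1], the failure of consensus for neutrally stable agents is attributed to a graph that varies "in harmony" with their free motion, and this is expected to be exceptional. That expectation suggests fixing the graph sequence first and asking how many agents it can be in harmony with. We answer this question for digraphs with bounded weights and reachable agents with spectrum on the unit circle. The answer depends on the decay of the nonincreasing coupling gain $\mu(k)$. Below, "almost every agent" means every agent whose ratios of distinct eigenvalues avoid a null set determined by the graph and the gain schedule.

- If $\sum\mu(k)^2<\infty$, then on any graph sequence almost every neutrally stable agent behaves asymptotically like a single integrator. In particular, the same pairs of nodes come to agree (Theorem 1).
- If the graph is uniformly connected, and the gain is dyadic (Definition 3) with $\sum\mu(k)/k<\infty$, then almost every agent reaches consensus, whatever its Jordan structure (Theorem 2).
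- Both series conditions are necessary for these statements. With a constant gain, one always connected ring destabilizes oscillators on a whole interval of frequencies (Theorem 3).

The protocol uses no knowledge of the number of agents or of the connectivity constants. It does use the common time index. The graph must be given independently of the agent and its state.

To our knowledge these results are new, but several ideas are borrowed. Almost everywhere asymptotics under decaying oscillatory perturbations come from spectral theory, notably the work of Christ and Kiselev on $L^p$ potentials with $p<2$ [10]. We reach $p=2$ in our setting by combining stochasticity with the second moment argument associated with Kakutani's theorem [11]. Square summable gains are customary in consensus with noise [12], although there is no noise here. Our scaling of Jordan chains follows the low gain design for persistently excited systems in [13].

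Section II states the problem and the protocol. Sections III and IV treat neutrally stable and neutrally unstable agents. Section V proves necessity, and Section VI concludes.

We write $|\cdot|$ for the Euclidean norm and its induced norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbb T$ for the unit circle, and $\mathcal H^d$ for $d$-dimensional Hausdorff measure. For $v=(v_1,\dots,v_N)$, put
$$\|v\|_\infty=\max_i|v_i|,\qquad \|v\|_{\rm c}=\max_{i,j}|v_i-v_j| .$$
The consensus error $\|v\|_{\rm c}$ is a norm modulo consensus vectors. The same symbols denote the induced norms. A stochastic matrix $\Phi$ acts on $v$ as $\Phi\otimes I$ and increases neither norm. The constant $C$ may change from line to line but never depends on time.

## II. Problem Formulation

There are $N$ agents,
$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad x_i\in\mathbb R^n,\ u_i\in\mathbb R^m, \tag{1}$$
coupled by the protocol
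$$u_i(k)=-\mu(k)F(k)\sum_{j=1}^N a_{ij}(k)\,[x_i(k)-x_j(k)]. \tag{2}$$

**Assumption (A).** The pair $(A,B)$ is reachable and the spectrum of $A$ is contained in $\mathbb T$.

**Assumption (G).** The weights satisfy $a_{ij}(k)\ge0$, $a_{ii}(k)=0$ and $\sum_ja_{ij}(k)\le1$. The gain $\mu(k)\in(0,\frac12]$ is nonincreasing.

Both assumptions are in force throughout. The agent is *neutrally stable* if $A$ is diagonalizable, and *neutrally unstable* otherwise.

Let $\mathcal L(k)$ be the Laplacian matrix. The single-integrator network with the same graph and gain has the stochastic transition matrix
$$\Phi(b,a)=[I-\mu(b-1)\mathcal L(b-1)]\cdots[I-\mu(a)\mathcal L(a)]. \tag{3}$$
We call $\sigma(a,b)=\sum_{k=a}^{b-1}\mu(k)$ the *mass* of the interval $[a,b)$.

**Definition 1.** Nodes $i$ and $j$ *agree* if $x_i(k)-x_j(k)\to0$ for every initial time and initial state. *State consensus* means that all pairs agree. The same terms apply to (3).

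**Definition 2.** The graph is *uniformly connected* if there are an integer $T\ge1$ and a number $\delta>0$ such that, for every $k$, the edges $j\to i$ with $\sum_{t=k}^{k+T-1}a_{ij}(t)\ge\delta$ contain a spanning tree directed away from its root.

We now design the feedback. Choose complex Jordan coordinates $x^{\alpha,l}$, where $\alpha$ labels the chains and $1\le l\le r_\alpha$, such that
$$(Ax)^{\alpha,l}=\lambda_\alpha(x^{\alpha,l}+x^{\alpha,l-1}),\qquad x^{\alpha,0}=0 .$$
Take conjugate coordinates for conjugate eigenvalues, and real ones for real eigenvalues.

The functionals $x^{\alpha,1}$ with $\lambda_\alpha=\lambda$ form a basis of the left eigenspace of $\lambda$. Let $B_\lambda$ be the matrix whose rows are these functionals applied to $B$. By reachability it has full row rank, so $K_\lambda=B_\lambda^*(B_\lambda B_\lambda^*)^{-1}$ is a right inverse. For $\varepsilon\in[0,1]$, define
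$$(\Gamma_\varepsilon x)^\alpha=\sum_{l=1}^{r_\alpha}\binom{r_\alpha-1}{l-1}\varepsilon^{l-1}x^{\alpha,l},\qquad F_\varepsilon x=\sum_\lambda\lambda K_\lambda(\Gamma_\varepsilon x)_\lambda . \tag{4}$$
Here $\lambda$ runs over the distinct eigenvalues, and the subscript $\lambda$ selects the chains with $\lambda_\alpha=\lambda$. The matrix $F_\varepsilon$ is real by conjugate symmetry. For a neutrally stable agent, $F_\varepsilon=F_0$ for all $\varepsilon$.

The relevant frequencies form the finite set
$$\Omega(A)=\{\lambda'/\lambda:\ \lambda\ne\lambda'\text{ are eigenvalues of }A\}\subset\mathbb T .$$

**Lemma 1.** Let $F(k)=F_\varepsilon$, $z_i^{\alpha,l}(k)=\lambda_\alpha^{-k}x_i^{\alpha,l}(k)$ and $w_i=\Gamma_\varepsilon z_i$. The vector $z^{\rm top}$ of all coordinates $z_i^{\alpha,1}$ satisfies
$$z^{\rm top}(k+1)=z^{\rm top}(k)-\mu(k)[\mathcal L(k)\otimes P(k)]w(k),\qquad P(k)=I+\sum_{\omega\in\Omega(A)}\omega^kE_\omega, \tag{5}$$
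where the constant matrices $E_\omega$ depend only on the agent.

Proof: We have $F_\varepsilon x_i(k)=\sum_{\lambda'}(\lambda')^{k+1}K_{\lambda'}(w_i)_{\lambda'}$. The top coordinates belonging to $\lambda$ change by $\lambda^{-k-1}B_\lambda u_i$. Hence the $(\lambda,\lambda')$ block of $P(k)$ is $(\lambda'/\lambda)^{k+1}B_\lambda K_{\lambda'}$, which equals $I$ when $\lambda=\lambda'$. □

**Remark 1.** Our hypothesis on the agent will be $\Omega(A)\cap R=\emptyset$ for a null set $R\subset\mathbb T$. Suppose that the eigenvalues are $e^{\pm\mathrm i\theta_1},\dots,e^{\pm\mathrm i\theta_r}$, together with at most one of $\pm1$. Each ratio is then, up to sign, the exponential of $\mathrm i$ times a nonzero integer combination of the angles. The hypothesis therefore holds for Lebesgue almost every $(\theta_1,\dots,\theta_r)$, simultaneously for all Jordan structures and input matrices. If both $1$ and $-1$ are eigenvalues, one also needs $-1\notin R$. □

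The size of $R$ will be controlled by the next lemma, whose first part is Gallagher's large sieve argument [14]. For $0<d\le1$, a *$d$-measure* is a Borel measure $\nu$ on $\mathbb T$ with $\nu(U)\le|U|^d$ for every arc $U$ of length $|U|$.

**Lemma 2.** (a) If $p(\omega)=\sum_{k=a}^{a+\ell-1}c_k\omega^k$ and $\nu$ is a $d$-measure, then
$$\int|p|^2\,d\nu\le C\ell^{1-d}\sum_k|c_k|^2$$
with an absolute constant $C$.

(b) Let $g_r\ge0$ be continuous functions on $\mathbb T$. If $\sum_r\int g_r\,d\nu<\infty$ for every $d$-measure $\nu$, then $\mathcal H^d\{\sum_rg_r=\infty\}=0$.

Proof: We may take $a=0$. Divide $\mathbb T$ into $\ell$ equal arcs. On each arc $U$,
$$\max_U|p|^2\le|U|^{-1}\int_U|p|^2+2\int_U|p\dot p| ,$$
where $\dot p$ is the derivative in the angle. By Parseval's identity and the Cauchy–Schwarz inequality, these maxima sum to at most $(1+4\pi)\ell\sum|c_k|^2$. Multiplying by $\nu(U)\le(2\pi/\ell)^d$ proves (a).

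The set in (b) is Borel and is null for every $d$-measure. Frostman's lemma [15, Theorem 8.8] states that a Borel set of positive $\mathcal H^d$ measure carries a nonzero $d$-measure. This proves (b). □

## III. Neutrally Stable MAS

In this section $A$ is diagonalizable and $F(k)=F_0$. Then $z=z^{\rm top}=w$, so (5) is a closed system. Let $\Psi(b,a)$ be its transition matrix, with $n\times n$ blocks $\Psi_{ij}(b,a)$. Since $\mathcal L(k)$ has zero row sums, $\sum_j\Psi_{ij}=I$.

We compare $\Psi$ with $\Phi$ on windows of bounded mass. The errors on successive windows will only be square summable, and without connectivity there is no contraction to absorb them. The first lemma shows that square summability suffices if each error is measured against $\sqrt{\Phi_{ij}}$.

**Lemma 3.** For $1\le q\le r$, let $\Phi^{(q)}$ be a stochastic matrix and $\Psi^{(q)}$ a block matrix such that, for all $i$ and $j$,
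$$\sum_l\Psi^{(q)}_{il}=I,\qquad \big|\Psi^{(q)}_{ij}-\Phi^{(q)}_{ij}I\big|\le\eta_q\sqrt{\Phi^{(q)}_{ij}} .$$
Then
$$\big\|\Psi^{(1)}\cdots\Psi^{(r)}-(\Phi^{(1)}\cdots\Phi^{(r)})\otimes I\big\|_\infty^2\le n\Big[\exp\Big(N\sum_q\eta_q^2\Big)-1\Big].$$

Proof: Let $\xi_0=i,\xi_1,\dots,\xi_r$ be the Markov chain whose $q$th step has transition matrix $\Phi^{(q)}$. Put
$$H_q=\Psi^{(q)}_{\xi_{q-1}\xi_q}\big/\Phi^{(q)}_{\xi_{q-1}\xi_q}-I,\qquad\Lambda_q=(I+H_1)\cdots(I+H_q),\qquad \Lambda_0=I.$$
A block of $\Psi^{(q)}$ vanishes whenever the corresponding entry of $\Phi^{(q)}$ does. Hence, given $\xi_0,\dots,\xi_{q-1}$, the matrix $H_q$ has mean zero, and $|H_q|^2$ has mean at most $N\eta_q^2$. Thus $\mathbb E\Lambda_q=I$, and
$$\mathbb E\|\Lambda_q\|_F^2=\mathbb E\|\Lambda_{q-1}\|_F^2+\mathbb E\|\Lambda_{q-1}H_q\|_F^2\le(1+N\eta_q^2)\,\mathbb E\|\Lambda_{q-1}\|_F^2 .$$
It follows that $\mathbb E\|\Lambda_r-I\|_F^2\le n[\exp(N\sum\eta_q^2)-1]$.

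The difference of the two products, applied to $v$, has $i$th block $\mathbb E[(\Lambda_r-I)v_{\xi_r}]$. The Cauchy–Schwarz inequality completes the proof. □

Let $G(k)$ be the matrix of absolute values of the entries of $\mu(k)\mathcal L(k)$. Its row sums are at most $2\mu(k)$.

**Lemma 4.** If $\sigma(a,b)\le1$ and $K\ge1$, then entrywise
$$[I+KG(b-1)]\cdots[I+KG(a)]\le4K^Ne^{2K}\,\Phi(b,a).$$

Proof: The $(i,j)$ entry on the left is a weighted sum over walks from $i$ to $j$, with one step for each factor. Decompose each walk by last exits. Put $i_0=i$, and let $i_{q+1}$ be the node entered after the last visit to $i_q$. This gives distinct nodes $i_0,\dots,i_r=j$ with $r<N$, and times $t_1>\dots>t_r$ at which the steps between them are taken. The rest of the walk consists of closed walks at $i_0,\dots,i_r$.

Fix these nodes and times. The closed walks have total weight at most $\prod_k(1+2K\mu(k))\le e^{2K}$. The $r$ distinguished steps have weight $K^r\prod_q\mu(t_q)a_{i_{q-1}i_q}(t_q)$.

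In the expansion of $\Phi_{ij}(b,a)$, consider the walk that makes these $r$ steps and otherwise stays in place. Since $1-\mu\ge4^{-\mu}$ for $0\le\mu\le\frac12$, its weight is at least $\frac14\prod_q\mu(t_q)a_{i_{q-1}i_q}(t_q)$. Different choices of nodes and times give different walks, so summing over them proves the claim. □

Two consequences will be used, both for $\sigma(a,b)\le1$:
$$\sum_{k=a}^{b-1}\Phi(b,k+1)G(k)\Phi(k,a)\le C\Phi(b,a),\qquad|\Psi_{ij}(b,a)|\le C\Phi_{ij}(b,a). \tag{6}$$
For the first, expand the product of the matrices $(I-\mu\mathcal L)+G\le I+2G$ and keep the terms linear in the added $G$. Its constant depends only on $N$. For the second, take $K=1+\sum_\omega|E_\omega|$.

**Lemma 5.** Let $J=[a,b)$ satisfy $(b-a)\mu(a)\le1$. There is a continuous function $\eta_J\ge0$ on $\mathbb T$, determined by the graph and the gain, with two properties.

(a) For every $d\in(0,1]$ and every $d$-measure $\nu$, we have $\int\eta_J^2\,d\nu\le C\mu(a)^d$, where $C$ depends only on $N$.

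(b) For every neutrally stable agent,
$$|\Psi_{ij}(b,a)-\Phi_{ij}(b,a)I|\le C\sqrt{\Phi_{ij}(b,a)}\sum_{\omega\in\Omega(A)}\eta_J(\omega),$$
where $C$ depends only on $N$ and the agent.

Proof: For $a\le t\le b$, define
$$X(t,\omega)=\sum_{k=t}^{b-1}\omega^k\,\Phi(b,k+1)\,\mu(k)\mathcal L(k)\,\Phi(k,t).$$
The coefficients of the polynomial $X_{ij}(t,\cdot)$ have modulus at most $2\mu(a)$. By (6), their moduli sum to at most $C\Phi_{ij}(b,t)$. Their squares therefore sum to at most $C\mu(a)\Phi_{ij}(b,t)$. With the convention $0/0=0$, put
$$\chi(t,\omega)^2=\sum_{i,j}\frac{|X_{ij}(t,\omega)|^2}{\Phi_{ij}(b,t)},\qquad\eta_J(\omega)^2=\chi(a,\omega)^2+\sum_{t\in J}\mu(t)\chi(t+1,\omega)^2 .$$
Lemma 2(a) gives $\int\chi(t,\cdot)^2d\nu\le C(b-a)^{1-d}\mu(a)\le C\mu(a)^d$. Since $\sigma(a,b)\le1$, part (a) follows.

For (b), write $\Psi(k+1,k)=\Phi(k+1,k)\otimes I+V(k)$, where
$$V(k)=-\mu(k)\sum_{\omega\in\Omega(A)}\omega^k\mathcal L(k)\otimes E_\omega .$$
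Variation of constants gives
$$\Psi(t,a)=\Phi(t,a)\otimes I+\sum_{k=a}^{t-1}[\Phi(t,k+1)\otimes I]V(k)\Psi(k,a).$$
Substituting this identity into itself once yields
$$\Psi(b,a)-\Phi(b,a)\otimes I=Y(a)+\sum_{t\in J}Y(t+1)V(t)\Psi(t,a), \tag{7}$$
where $Y(t)=-\sum_{\omega\in\Omega(A)}X(t,\omega)\otimes E_\omega$.

Put $\chi(t)=\sum_{\omega\in\Omega(A)}\chi(t,\omega)$. Then $|Y_{il}(t)|\le C\chi(t)\sqrt{\Phi_{il}(b,t)}$, which gives the required bound for $Y(a)$.

Let $Z(t)=G(t)\Phi(t,a)$. By (6), the $(l,j)$ block of $V(t)\Psi(t,a)$ has norm at most $CZ_{lj}(t)$. Up to a constant, the $(i,j)$ block of the sum in (7) is thus bounded by
$$\sum_{t,l}\chi(t+1)\sqrt{\Phi_{il}(b,t+1)}\,Z_{lj}(t)\le\Big[\sum_{t,l}\chi(t+1)^2Z_{lj}(t)\Big]^{1/2}\Big[\sum_{t,l}\Phi_{il}(b,t+1)Z_{lj}(t)\Big]^{1/2}.$$
The first factor is at most $C\sum_\omega\eta_J(\omega)$, because $Z_{lj}(t)\le2\mu(t)$. The second is at most $C\sqrt{\Phi_{ij}(b,a)}$ by (6). □

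We can now reduce the neutrally stable MAS to single integrators.

**Theorem 1.** Let the graph and the gain satisfy Assumption (G), and suppose that
$$\sum_k\mu(k)^{1+d}<\infty \tag{8}$$
for some $d\in(0,1]$. There is a set $R\subset\mathbb T$ with $\mathcal H^d(R)=0$, determined by the graph and the gain alone, with the following property. For every neutrally stable agent satisfying Assumption (A) and $\Omega(A)\cap R=\emptyset$, the protocol with $F(k)=F_0$ gives
$$\lim_{a\to\infty}\ \sup_{b\ge a}\|\Psi(b,a)-\Phi(b,a)\otimes I\|_\infty=0. \tag{9}$$
All trajectories are then bounded, and two nodes agree if and only if they agree in the single-integrator network (3). In particular, the MAS achieves state consensus if and only if (3) does.

Proof: Fix $h\in\{1,\frac12,\frac13,\dots\}$. Let $k_0$ be the first time with $\mu(k_0)\le h$, and put
$$k_{r+1}=k_r+\lfloor h/\mu(k_r)\rfloor,\qquad J_r=[k_r,k_{r+1}).$$
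We claim that $\sum_r\mu(k_r)^d<\infty$. If $\mu(k_{r+1})\ge\mu(k_r)/2$, then
$$\sum_{k\in J_r}\mu(k)^{1+d}\ge\frac h8\,\mu(k_r)^d ,$$
so these indices contribute a finite sum by (8). Along the remaining indices, $\mu(k_r)$ decreases geometrically. This proves the claim.

By Lemmas 5(a) and 2(b), the set $R_h=\{\sum_r\eta_{J_r}^2=\infty\}$ has zero $\mathcal H^d$ measure. So does the countable union $R=\bigcup_hR_h$.

Suppose that $\Omega(A)\cap R=\emptyset$, and fix $h$. An interval $[a,b)$ with $a\ge k_0$ consists of consecutive complete windows $J_r$ and at most two incomplete ones. By Lemmas 5(b) and 3, the difference between the two transition matrices over the complete windows tends to zero as $a\to\infty$, uniformly in $b$. An incomplete window has mass at most $h$, so both of its transition matrices are within $Ch$ of the identity. The upper limit in (9) is therefore at most $Ch$, with $C$ independent of $h$. This proves (9).

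Since $\|\Phi\|_\infty=1$, (9) shows that every trajectory $z(k)$ is bounded. Suppose that $i$ and $j$ agree in (3). Comparing $z(b)$ with $\Phi(b,a)z(a)$ gives
$$\limsup_{b\to\infty}|z_i(b)-z_j(b)|\le2\|z(a)\|_\infty\sup_{b\ge a}\|\Psi(b,a)-\Phi(b,a)\otimes I\|_\infty ,$$
and the right side tends to zero as $a\to\infty$. Exchanging the roles of $\Psi$ and $\Phi\otimes I$ proves the converse. Finally, the change of variables from $x$ to $z$ and its inverse are bounded uniformly in time. By linearity, agreement for real initial states is equivalent to agreement for complex ones. □

**Remark 2.** For $d=1$, condition (8) is square summability and $R$ is Lebesgue null. The construction of $R$ does not involve $d$. Hence, for $\mu(k)=\frac12(k+1)^{-\beta}$ with $\frac12<\beta\le1$, the Hausdorff dimension of $R$ is at most $1/\beta-1$. Every consensus or clustering criterion for the stochastic matrices $I-\mu(k)\mathcal L(k)$, such as those in [4], now applies to almost every neutrally stable agent. □

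**Example 1.** In [1, Example 1], four planar oscillators with $A^4=-I$ use the four undirected edges of a ring in turn, with period four. Take $\mu(k)=1/(k+2)$. Every edge has infinite total weight $\sum_k\mu(k)a_{ij}(k)$, so the single integrators reach consensus [4].

The oscillators do not. All their inputs vanish forever under four linear conditions on the six-dimensional disagreement space. Thus $R$ meets $\Omega(A)=\{\pm\mathrm i\}$. By Theorem 1, the oscillator frequencies that fail on this graph with this gain form a set of dimension zero.

## IV. Neutrally Unstable MAS

Jordan blocks cause polynomial growth, which the protocol must overcome at a definite rate. We therefore assume uniform connectivity. In return, the gain may decrease much more slowly than in (8).

**Definition 3.** The gain is *dyadic* if $\mu(k)=\mu_p$ on each block $2^p\le k<2^{p+1}$, with $\mu(0)=\mu_0$, and there is $\gamma\in(0,1)$ such that $2^{-\gamma}\mu_p\le\mu_{p+1}\le\mu_p$ for all $p\ge0$.

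The next estimate is standard in spirit [2], [3]. We include a proof because we need it uniformly in the gain.

**Lemma 6.** On a uniformly connected graph there are $c,C>0$, depending only on $N,T,\delta$, such that
$$\|\Phi(b,a)\|_{\rm c}\le Ce^{-c\mu(b-a)}$$
whenever the gain has the constant value $\mu$ on $[a,b)$.

Proof: Call $\lceil1/\mu\rceil$ consecutive intervals of length $T$ a frame. There are $N^{N-1}$ rooted trees, so one of them occurs in at least a fraction $N^{1-N}$ of these intervals. The transition matrix of the frame has diagonal entries at least $4^{-2T}$. Its entries on the edges of that tree are at least $4^{-2T}\delta N^{1-N}$. Let $\beta$ be the smaller of these two bounds.

Among $N^2$ consecutive frames, some root occurs at least $N$ times. The set of nodes influenced by that root never shrinks, and it grows at each such frame until it contains all nodes. The product over the $N^2$ frames thus has a column with all entries at least $\beta^{N^2}$. It contracts $\|\cdot\|_{\rm c}$ by the factor $1-\beta^{N^2}$, and it spans at most $2TN^2/\mu$ steps. □

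Suppose that a dyadic gain satisfies
$$\sum_p\mu_p^d<\infty,\qquad\text{equivalently}\qquad\sum_{k\ge1}\frac{\mu(k)^d}{k}<\infty . \tag{10}$$
Choose a nonincreasing sequence $\kappa_p\to0$ such that
$$\frac1{p+1}\le\kappa_p\le1,\qquad\sum_p\frac{\mu_p^d}{\kappa_p^3}<\infty . \tag{11}$$
One choice is $\kappa_p=\max\{(p+1)^{-1},(t_p/t_0)^{1/6}\}$, where $t_p=\sum_{q\ge p}\mu_q^d$. On block $p$, set $\varepsilon(k)=\varepsilon_p=\kappa_p\mu_p$, and let $\varepsilon(0)=\varepsilon_0$.

**Theorem 2.** Let Assumption (G) hold, let the graph be uniformly connected, and let the gain be dyadic with (10) and (11) for some $d\in(0,1]$. There is a set $R\subset\mathbb T$ with $\mathcal H^d(R)=0$, determined by the graph and the sequences $\mu_p,\kappa_p$, with the following property. For every agent satisfying Assumption (A) and $\Omega(A)\cap R=\emptyset$, the protocol with $F(k)=F_{\varepsilon(k)}$ achieves state consensus. Each trajectory satisfies
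$$\|x(k)\|_{\rm c}=O\big(e^{-k\varepsilon(k)/40}\big). \tag{12}$$

Proof: *Step 1: the exceptional set.* By (11) and Definition 3, we have $1\le\kappa_p/\mu_p\le2^p$ for all large $p$. Only such $p$ are considered. Let $\ell_p$ be the largest power of two not exceeding $\kappa_p/\mu_p$, and divide block $p$ into windows $J$ of length $\ell_p$. Define
$$\rho_J(\omega)=\Big\|\frac1{\ell_p}\sum_{k\in J}\omega^k\mathcal L(k)\Big\|_F ,$$
and let $g_p(\omega)$ be the mean of $\rho_J(\omega)^2$ over the windows of block $p$. Lemma 2(a) gives
$$\int g_p\,d\nu\le C\ell_p^{-d}\le C\mu_p^d/\kappa_p$$
for every $d$-measure $\nu$. By (11) and Lemma 2(b), the set
$$R=\Big\{\omega:\ \sum_pg_p(\omega)/\kappa_p^2=\infty\Big\} \tag{13}$$
has zero $\mathcal H^d$ measure.

Fix an agent with $\Omega(A)\cap R=\emptyset$, and put $\rho_J=\sum_{\omega\in\Omega(A)}\rho_J(\omega)$. By the Cauchy–Schwarz inequality, the mean of $\rho_J$ over block $p$ is $o(\kappa_p)$.

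*Step 2: fast and slow variables.* Work within one block and drop the index $p$. Put $y^{\alpha,l}=\varepsilon^{l-1}z^{\alpha,l}$. For each node,
$$y^{\alpha,l}(k+1)=y^{\alpha,l}+\varepsilon y^{\alpha,l-1}+\varepsilon^{l-1}\lambda_\alpha^{-k-1}(Bu)^{\alpha,l}.$$
Let $\zeta$ collect the coordinates $y^{\alpha,l}$ with $l\ge2$. Since $w^\alpha=\sum_l\binom{r_\alpha-1}{l-1}y^{\alpha,l}$, the map $y\mapsto(w,\zeta)$ is invertible and independent of $\varepsilon$. Also $\|u\|_{\rm c}\le C\|w\|_{\rm c}$. Together with Lemma 1, this gives
$$\begin{aligned}w(k+1)&=[I-\mu\mathcal L(k)\otimes P(k)]w(k)+e_1(k),&\|e_1\|_{\rm c}&\le C\varepsilon(\|w\|_{\rm c}+\|\zeta\|_{\rm c}),\\ \zeta(k+1)&=[I_N\otimes(I+\varepsilon H)]\zeta(k)+e_2(k),&\|e_2\|_{\rm c}&\le C\varepsilon\|w\|_{\rm c}.\end{aligned} \tag{14}$$
The matrix $H$ arises from eliminating $y^{\alpha,1}$. It has one companion block per chain, with characteristic polynomial $(s+1)^{r_\alpha-1}$. As $H+I$ is nilpotent, we may choose the Euclidean norm on the $\zeta$ coordinates so that $|H+I|\le\frac12$. Then $|I+\varepsilon H|\le1-\varepsilon/2$.

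*Step 3: one window.* Let $J=[a,b)$ and $h=\mu\ell$, so that $h\le\kappa$ and $\varepsilon\ell=\kappa h$. Put $W=\|w(a)\|_{\rm c}$ and $Z=\|\zeta(a)\|_{\rm c}$. The discrete Gronwall inequality applied to (14) gives
$$\|w(k)-w(a)\|_{\rm c}\le ChW+C\kappa hZ,\qquad a\le k\le b .$$
Now sum the first equation of (14) over $J$, using the form of $P(k)$ and the expansion $\Phi(b,a)=I-\mu\sum_{k\in J}\mathcal L(k)+O(h^2)$. Iterate the second equation. For large $p$, we obtain
$$\begin{aligned}\|w(b)-\Phi(b,a)w(a)\|_{\rm c}&\le Ch\rho_JW+C\kappa h(W+Z),\\ \|\zeta(b)\|_{\rm c}&\le(1-\kappa h/4)Z+C\kappa hW.\end{aligned} \tag{15}$$

With $c$ from Lemma 6, define
$$\|v\|_k=\max_{k\le t\le2^{p+1}}e^{c\mu(t-k)}\|\Phi(t,k)v\|_{\rm c}.$$
Then $\|v\|_{\rm c}\le\|v\|_k\le C\|v\|_{\rm c}$ and $\|\Phi(b,a)v\|_b\le e^{-ch}\|v\|_a$. By (15), there is a constant $C_1$, independent of $p$, such that
$$\|w(b)\|_b\le(e^{-ch}+C_1h\rho_J+C_1\kappa h)\|w(a)\|_a+C_1\kappa hZ .$$
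Set $\mathcal V(k)=\|w(k)\|_k+8C_1\|\zeta(k)\|_{\rm c}$. Adding the two estimates gives
$$\mathcal V(b)\le(e^{-ch}+C\kappa h+C_1h\rho_J)\|w(a)\|_a+8C_1(1-\kappa h/8)Z .$$
Since $\kappa_p\to0$, we have $e^{-ch}+C\kappa h\le1-\kappa h/8$ for large $p$. Hence
$$\mathcal V(b)\le\exp(-\kappa h/8+C_1h\rho_J)\,\mathcal V(a). \tag{16}$$

*Step 4: successive blocks.* Over block $p$, the terms $\kappa h$ sum to $\varepsilon_p2^p$. By Step 1, the terms $h\rho_J$ sum to $o(\varepsilon_p2^p)$. Moreover,
$$\varepsilon_p2^p\ge\mu_02^{(1-\gamma)p}/(p+1).$$

The function $\mathcal V$ is equivalent to $\|y\|_{\rm c}$ uniformly in $p$. Replacing $\varepsilon_p$ by $\varepsilon_{p+1}\le\varepsilon_p$ does not increase $\|y\|_{\rm c}$. By (16), for large $p$ a complete block therefore multiplies $\|y\|_{\rm c}$ by at most $\exp(-\varepsilon_p2^p/9)$. Any initial part of a block multiplies it by at most $\exp(o(\varepsilon_p2^p))$. Returning from $y$ to $x$ costs a factor $C\varepsilon_p^{1-n}=\exp(o(\varepsilon_p2^p))$.

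For $k$ in block $p$, the decay during block $p-1$ now gives
$$\|x(k)\|_{\rm c}\le C\exp\big[-(\tfrac1{18}-o(1))\,\varepsilon_p2^p\big].$$
Since $2^p>k/2$, this proves (12). Consensus follows because $k\varepsilon(k)\to\infty$. □

**Remark 3.** The choice of gain trades speed against the size of $R$. With $\mu_p=2^{-1-\gamma p}$ and $\kappa_p=1/(p+1)$, condition (11) holds for every $d>0$. Then $R$ has dimension zero, and the error is $O(\exp(-ck^{1-\gamma}/\log k))$ for some $c>0$.

Alternatively, fix $\eta>0$ and take $\mu_p=(p+3)^{-\beta}$ and $\kappa_p=(p+1)^{-(\beta-1)/4}$, with $\beta>1$ close enough to one. Then $R$ is Lebesgue null, and the error is $O(\exp(-k/(\log k)^{1+\eta}))$.

If the graph has period $T$ and $\omega^T\ne1$, the sums $\sum_{k\in J}\omega^k\mathcal L(k)$ are bounded. The terms in (13) are then $O(\mu_p^2/\kappa_p^4)$, which is summable by (11). Thus $R$ contains only $T$th roots of unity. □

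**Example 2.** In [1, Example 2], the agent is a triple integrator with $B=[-1\ \ 1\ \ {-1}]'$. Divergence is reported when the edges of the ring are separated by two idle steps. For this agent, (4) gives
$$F_\varepsilon=-[\varepsilon^2\ \ \ 2\varepsilon\ \ \ 1],$$
and $\Omega(A)$ is empty. Theorem 2 yields consensus on that graph, and on every uniformly connected digraph satisfying Assumption (G). The divergence in [1] is thus a property of the feedback chosen there.

## V. Necessity of the Gain Conditions

Conditions (8) and (10) cannot be weakened, even for the oscillator
$$A=\begin{bmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix}. \tag{17}$$
Here $\Omega(A)=\{e^{\pm2\mathrm i\theta}\}$ and $F_0=2B'A$. Identify $\mathbb R^2$ with $\mathbb C$. Every nonzero constant feedback has the form $Fx=2\,\mathrm{Re}(fe^{\mathrm i\theta}x)$ with $|f|=|F|/2$, and $F_0$ corresponds to $f=1$. Let $\Xi(b,a)$ be the closed-loop transition matrix of $x$.

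We first construct a graph that destabilizes a band of frequencies whose width is proportional to the gain.

**Lemma 7.** Let $\Theta\subset(0,\pi)\setminus\{\pi/2\}$ and $\mathcal K\subset\mathbb C\setminus\{0\}$ be compact. There are $\tau\in(0,\frac14]$, $c\in(0,1)$ and a finite cover of $\mathcal K$ by sets $\mathcal K_l$ such that the following hold for every gain satisfying Assumption (G).

(a) For each $\theta_0\in\Theta$ and each $l$, the bidirectional ring on eight nodes has weights $a_{j,j\pm1}(k)\in[\tau/10,2\tau]$ for which
$$\|\Xi(b,a)\|_{\rm c}\ge ce^{c\sigma(a,b)}\qquad\text{whenever }f\in\mathcal K_l\text{ and }|\theta-\theta_0|\le c\mu(b).$$

(b) For $\theta\in\Theta$, the transition matrix of $e(k+1)=[A-\tau\mu(k)BF_0]e(k)$ over $[a,b)$ has norm at most $c^{-1}e^{-c\sigma(a,b)}$.

(c) If $f\in\mathcal K$ and $\sum_ja_{ij}(k)\le4\tau$ for all $i,k$, then $\Xi(b,a)$ and its inverse have $\|\cdot\|_{\rm c}$ norm at most $e^{\sigma(a,b)}$.

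Proof: Fix $f_0\in\mathcal K$, and use the weights
$$a_{j,j\pm1}(k)=\tau\big[1+0.9\cos\big(2(k+1)\theta_0+\varphi_j^\pm\big)\big],\qquad j\in\mathbb Z/8\mathbb Z,$$
with phases to be chosen. Put $z(k)=e^{-\mathrm ik\theta_0}x(k)$, $\Delta=\theta-\theta_0$ and $D_j^\pm=z_{j\pm1}-z_j$. The closed loop becomes
$$z_j(k+1)=e^{\mathrm i\Delta}z_j+\mu(k)\sum_\pm a_{j,j\pm1}(k)\Big[fe^{\mathrm i\Delta}D_j^\pm+\bar fe^{-\mathrm i\Delta}e^{-2\mathrm i(k+1)\theta_0}\overline{D_j^\pm}\Big].$$
As a real linear map modulo consensus vectors, one step therefore equals
$$I+\tau\mu(k)[\mathcal A+\mathcal O(k)]+O\big(|\Delta|+\tau\mu(k)|f-f_0|\big). \tag{18}$$
Here $\mathcal O(k)$ contains only the harmonics $e^{\pm2\mathrm ik\theta_0}$ and $e^{\pm4\mathrm ik\theta_0}$, with bounded constant coefficients. The mean term is
$$(\mathcal Az)_j=\sum_\pm\Big[f_0D_j^\pm+0.45\,\bar f_0e^{\mathrm i\varphi_j^\pm}\overline{D_j^\pm}\Big].$$

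Consider the regular octagon $v_j=e^{\mathrm i\pi j/4}$, and let $s=\sin(\pi/8)<0.45$. At $z=v$, the terms $f_0D_j^\pm$ sum to $-4s^2f_0v_j$. Each of the other two terms has modulus $0.9s|f_0|$ and a free phase. Their sum can therefore be any complex number of modulus at most $1.8s|f_0|$. Hence the phases can be chosen so that
$$\mathcal Av=c_0v,\qquad c_0=(1.8s-4s^2)|f_0|>0 .$$

Choose $c_1\in(0,c_0)$ different from the real part of every eigenvalue of $\mathcal A$. Solve Lyapunov equations on the stable and unstable subspaces of $\mathcal A-c_1I$. This gives a symmetric bilinear form $Q$, with $Q(z,z)>0$ for some $z$, such that
$$2Q(\mathcal Az,z)\ge2c_1Q(z,z)+\|z\|_{\rm c}^2\qquad\text{for all }z .$$

Let $h>0$ be small, and suppose that
$$\tau\le h^2,\qquad|f-f_0|\le h,\qquad|\Delta|\le h\tau\mu(b).$$
For a window $J$, let $h_J$ be $\tau$ times its mass. Divide $[a,b)$ into windows with $h\le h_J\le2h$, followed by a remainder with $h_J<h$.

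The numbers $e^{2\mathrm i\theta_0}$ and $e^{4\mathrm i\theta_0}$ stay away from $1$ on $\Theta$. Since the gain is monotone, summation by parts gives $\sum_{k\in J}\mu(k)\mathcal O(k)=O(1)$. By (18), the transition matrix of each window is $I+h_J\mathcal A+O(h^2)$, with a constant depending only on $f_0$ and $\Theta$. If $h=h(f_0)$ is small enough, the image $z^+$ of any $z$ satisfies
$$Q(z^+,z^+)\ge(1+2c_1h_J)\,Q(z,z).$$
The remainder has transition matrix $I+O(h)$. Starting with $Q(z,z)>0$, we obtain growth exponential in $\sigma(a,b)$.

Finitely many of the discs $|f-f_0|<h(f_0)$ cover $\mathcal K$. Choose $\tau$ below the corresponding values of $h^2$, and then choose $c$ small. This proves (a).

For (b), the variable $z=e^{-\mathrm ik\theta}e(k)$ obeys
$$z(k+1)=z-\tau\mu(k)\big[z+e^{-2\mathrm i(k+1)\theta}\bar z\big].$$
The same window computation gives the transition matrix $(1-h_J)I+O(h^2)$, which proves exponential decay.

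For (c), each step is the isometry $I\otimes A$ followed by $I-\mu(k)\mathcal L(k)\otimes BFA^{-1}$. The subtracted term has norm at most $16\tau|f|\mu(k)$, which is at most $\mu(k)/2$ for small $\tau$. The step and its inverse then have norm at most $e^{\mu(k)}$. All three arguments hold for every sufficiently small $\tau$, so $\tau$ and then $c$ can be chosen in common. □

Next we move the unstable band across a set of frequencies. Call a compact set $\Theta\subset(0,\pi)\setminus\{\pi/2\}$ a *$d$-target* if some finite measure on $\mathbb R$ assigns at least $r^d$ to $[\theta-r,\theta+r]$ for all $\theta\in\Theta$ and $0<r\le1$. Every compact interval in this range is a $1$-target. For $d<1$, a self-similar Cantor set of dimension $d$ in this range is a $d$-target of positive $\mathcal H^d$ measure.

**Lemma 8.** Let $\Theta$ be a $d$-target, and let $1\ge r_1\ge r_2\ge\cdots>0$ satisfy $\sum r_q^d=\infty$. Then there are finitely many points $\theta_1,\theta_2,\ldots\in\Theta$ such that the intervals $[\theta_q-r_q,\theta_q+r_q]$ cover $\Theta$.

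Proof: Choose each $\theta_q\in\Theta$ outside the preceding intervals for as long as possible. The intervals with the same centers and half the radii are disjoint. Their measures are at least $(r_q/2)^d$, so the process must stop. □

**Theorem 3.** Let $d\in(0,1]$, let $\Theta$ be a $d$-target, and let the gain satisfy Assumption (G).

(a) Suppose that $\sum\mu(k)^{1+d}=\infty$. There is one graph sequence on 16 nodes, satisfying Assumption (G), with the following two properties. The single integrators reach consensus. For every $\theta\in\Theta$, the oscillators (17) with $F(k)=F_0$ have an unbounded consensus error for some initial state.

(b) Suppose that the gain is dyadic and $\sum\mu_p^d=\infty$, as happens for a constant gain. Let $\mathcal F$ be a compact set of nonzero $1\times2$ matrices. There is one sequence of weights on the bidirectional ring of eight nodes, bounded away from zero and satisfying Assumption (G), with the following property. For every $\theta\in\Theta$ and every constant $F\in\mathcal F$, the consensus error is unbounded for some initial state.

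Proof: The state space is finite dimensional, so it suffices to make $\|\Xi(b,0)\|_{\rm c}$ unbounded in $b$.

We begin with (b). Apply Lemma 7 to a compact annulus $\mathcal K$ containing all the relevant values of $f$. Definition 3 gives, for every integer $g\ge1$,
$$\sigma(0,2^p)\le C\mu_p2^p,\qquad\sigma(2^p,2^{p+g})\ge2^{(1-\gamma)(g-1)}\mu_p2^p .$$
Fix $g$ so large that $c\,\sigma(2^p,2^{p+g})\ge2\sigma(0,2^p)$ for all $p$.

Put $b_q=2^{gq}$, and call $[b_{q-1},b_q)$ round $q$. In that round, use the weights of Lemma 7(a) with a center $\theta_q$ and a set $\mathcal K_{l_q}$. At time zero, use ring weights $\tau$. If $f\in\mathcal K_{l_q}$ and $|\theta-\theta_q|\le c\mu(b_q)$, then parts (a) and (c) of the lemma give
$$\|\Xi(b_q,0)\|_{\rm c}\ge c\,e^{c\sigma(b_{q-1},b_q)-\sigma(0,b_{q-1})}\ge c\,e^{\sigma(0,b_{q-1})}. \tag{19}$$
The right side tends to infinity with $q$.

By monotonicity, $\sum_q\mu(b_q)^d=\infty$. Lemma 8 thus lets us cover $\Theta$ in finitely many rounds, starting from any round. Do this for each set $\mathcal K_l$ in turn, and repeat indefinitely. Then (19) applies infinitely often to every pair $(\theta,f)$, which proves (b).

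For (a), take $\mathcal K=\{1\}$. Use ring nodes $1,\dots,8$ and auxiliary nodes $1',\dots,8'$. The auxiliary nodes store a configuration from which the ring can be reset. Note that $\sum\mu(k)=\infty$. We build the graph in stages $M=1,2,\dots$.

Stage $M$ begins with the complete graph with weights $\tau/4$. It is kept until the single-integrator consensus error has been halved, which takes finitely many steps. Since that error never increases, these parts of the stages ensure single-integrator consensus.

Let $b_0$ be the time now reached. Choose $S>0$, and then $S'>0$, so large that
$$ce^{cS}-1\ge Me^{\sigma(0,b_0)},\qquad3e^{S+1}c^{-1}e^{-cS'}\le\eta:=\tfrac12e^{-S-1}.$$
The rest of the stage consists of rounds $[b_{q-1},b_q)$, each with two parts:

1. A resetting part of mass in $[S',S'+1]$, whose only edges are $j'\to j$, with weight $\tau$.
2. A destabilizing part of mass in $[S,S+1]$, whose only edges are those of Lemma 7(a), with center $\theta_q$.

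The times $b_q$ can be fixed independently of the centers. If the rounds were continued indefinitely, we would have
$$\infty=\sum_{k\ge b_0}\mu(k)^{1+d}\le(S+S'+2)\sum_{q\ge0}\mu(b_q)^d .$$
By Lemma 8, we can therefore choose the centers so that finitely many intervals $|\theta-\theta_q|\le c\mu(b_q)$ cover $\Theta$. End the stage at that point.

Fix $\theta\in\Theta$ and a round $q$ whose interval contains it. Start at time $b_0$ from a state with $x_j=x_{j'}$ for all $j$ and with consensus error one. The auxiliary nodes rotate freely, so their own consensus error remains one.

We claim that each round starts with total consensus error at most $3e^{S+1}$, and that each resetting part ends with $|x_j-x_{j'}|\le\eta$. The first bound holds at time $b_0$, and it implies the second by Lemma 7(b). The total error is then at most $1+2\eta\le3$, so Lemma 7(c) gives the first bound for the next round. This proves the claim.

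Free rotation is invertible and preserves the consensus error. We may therefore choose the state at $b_0$ so that, when the destabilizing part of round $q$ begins, the auxiliary configuration attains the norm in Lemma 7(a). The ring configuration differs from it by at most $2\eta$ in $\|\cdot\|_{\rm c}$. At time $b_q$, the ring thus has consensus error at least
$$ce^{cS}-2\eta e^{S+1}\ge Me^{\sigma(0,b_0)}.$$
Lemma 7(c), applied on $[0,b_0)$, now gives $\|\Xi(b_q,0)\|_{\rm c}\ge M$. Since $M$ is arbitrary, (a) follows. □

**Remark 4.** For each $d\in(0,1]$, take a $d$-target of positive $\mathcal H^d$ measure. Theorem 3 then shows that (8) is necessary for the conclusion of Theorem 1 to hold on all graphs. Among dyadic gains, (10) is likewise necessary for consensus outside an $\mathcal H^d$-null set on all uniformly connected graphs.

The exceptional set cannot in general be taken countable. Take any dyadic gain, an interval $\Theta$ and $\mathcal K=\{1\}$, and let the centers $\theta_q$ in (19) be dense in $\Theta$. The frequencies lying in infinitely many of the open bands form a dense $G_\delta$ set, and consensus fails at all of them. Resonance can thus be exceptional in measure while being generic in the sense of Baire. □

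## VI. Conclusion

We have determined how fast a nonincreasing gain must decay for resonance with a fixed directed graph sequence to be confined to a null set of frequencies. For neutrally stable agents, square summability is the exact condition under which almost every agent has the consensus behavior of a single integrator on every graph with bounded weights. On uniformly connected graphs with dyadic gains, the exact condition is $\sum\mu(k)/k<\infty$, and it covers arbitrary Jordan blocks on the unit circle. Neither result requires balance or a dwell time.

For an aperiodic graph, the theorems do not by themselves certify a prescribed frequency, although (13) gives a sufficient test in the setting of Theorem 2. Graphs that depend on the states of the agents are not covered.
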